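# Universality of orthogonal polynomial ensembles on a planar lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the local limits of orthogonal polynomial ensembles on a two-dimensional lattice in the bulk, and at the regular points of its boundary with the empty and the fully packed regions. The potential is continuous. Near the point of observation it must be $C^2$ ($C^3$ at an edge) and correspond to a density strictly between 0 and 1. We also prove a central limit theorem for a class of linear statistics, with a variance independent of the lattice and of the density. The main tool is the duality of orthogonal polynomials on a finite set.

## Introduction

This paper concerns orthogonal polynomial ensembles whose nodes form a piece of a planar lattice, that is, the two-dimensional Coulomb gas at $\beta=2$ restricted to lattice sites. No site can be occupied twice, so a large system separates into a void, a saturated region, and a liquid bulk. We show that the local statistics are universal in the bulk and at the regular points of its boundary with either of the other two regions. They depend only on the lattice, the local density, and the direction and position of the edge.

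The results are stated in §1. The potential is an arbitrary continuous function, except near the point of observation. There it must be $C^2$ ($C^3$ at an edge), with Laplacian strictly between $0$ and $4\pi$. Under these local assumptions the edge limit holds after an implicit recentering, and under an additional global assumption no recentering is needed. We do not treat singular boundary points, or points where the void touches the saturated region.

For nodes on the real line and analytic potentials, universality in the bulk and at both kinds of edges was established by the Riemann–Hilbert method in [BKMM]; see also [BL], and [BGG] for fluctuations. For the planar gas without a lattice, see [AHM1], [Be] for the bulk, [HW], [CW] for the edge, and [RV], [AHM1], [AHM2] for fluctuations. That model has no saturated region. The space that describes our bulk limit is known in the theory of coherent states [Pe], [Ly], [SW] and as the flat band of [KM]. A related periodic plasma was solved in [CJB]. I know of no earlier local limit theorem for planar lattice ensembles with a general potential.

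In §2 we bring in the duality of de Boor and Saff [BS] and Borodin [Bo]. It says that the orthogonal complement of a space of weighted polynomials on a finite set is again such a space. As a result, upper bounds suffice: we bound the growth of both spaces, and the two bounds leave room for only one limit. The duality also exchanges the two kinds of edges.

In §3 we prove an interpolation inequality and describe the limit spaces. The bulk, the edges and the fluctuations are treated in §§4, 5 and 6. Normal families are used in the spirit of [Lu], and a Paley–Wiener description of the edge space is used for the continuous model in [CW]. Examples are given in §7.

## 1. Results

### 1.1. The ensemble

Fix a lattice $\Lambda\subset\mathbb C$ with cells of area 1, a bounded connected open set $D$ whose boundary has area zero, a continuous function $Q:\overline D\to\mathbb R$, and a number $0<t<\operatorname{area}(D)$. For large $n$ put
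$$
R=\sqrt{n/t},\qquad X=\Lambda\cap RD,\qquad \varphi(z)=R^2Q(z/R),\qquad u=e^{-\varphi}.
$$
Let $\mathcal X$ be the random $n$-point subset of $X$ with
$$
\operatorname{Prob}\{a_1,\dots,a_n\}=\operatorname{const}\prod_{i<j}|a_i-a_j|^2\prod_i u(a_i).
$$
It is a determinantal process. Its kernel $K=K_n$ is the matrix of the orthogonal projection of $\ell^2(X)$ onto
$$
H=\{p\sqrt u:\ p\in\mathbb C[z],\ \deg p<n\}.
$$

Write $U^m(z)=\int\log|z-\zeta|\,m(\zeta)\,dA(\zeta)$, where $dA$ is area. There are a unique density $0\le m\le \mathbf 1_D$ of mass $t$ and a unique constant $c_0$ such that $w=Q-2U^m-c_0$ satisfies
$$
w\le0\ \text{ on }\operatorname{supp}(m\,dA),\qquad w\ge 0\ \text{ on }\operatorname{supp}\bigl((\mathbf 1_D-m)\,dA\bigr).\tag{1}
$$
This is the constrained equilibrium problem of [Ra], [DS]; a proof is included in §2. The *void* is $\{w>0\}$ and the *saturated region* is $\{w<0\}$.

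Let $\Omega$ be the largest open subset of $D$ on which $Q$ is $C^2$ and
$$
0<\rho<1,\qquad\text{where}\quad \rho=\Delta Q/4\pi .
$$
The *bulk* $\mathcal B$ is the interior of $\Omega\cap\{w=0\}$. On it $m=\rho$.

A point $z_0\in\Omega$ is a *regular edge point* with unit normal $\nu$ if, up to $o(|z|^2)$,
$$
w(z_0+z)=2\pi\rho(z_0)(\operatorname{Re}\bar\nu z)_+^2
\quad\text{or}\quad
w(z_0+z)=-2\pi(1-\rho(z_0))(\operatorname{Re}\bar\nu z)_+^2.\tag{2}
$$
We speak of a *void edge* and a *saturated edge*, respectively. These are the regular points of free boundary theory [Ca], [PSU].

For $z\in R\Omega$ put $h_z(\zeta)=\frac12\varphi(z)+\partial\varphi(z)\zeta+\frac12\partial^2\varphi(z)\zeta^2$. Let $x_n\in\Lambda$ and $x_n/R\to z_0\in\Omega$, and write $h=h_{x_n}$. By Taylor's formula,
$$
\varphi_n(z):=\varphi(x_n+z)-2\operatorname{Re}h(z)\longrightarrow\pi\rho(z_0)|z|^2\tag{3}
$$
locally uniformly. We extend vectors $\xi\in\ell^2(X)$ and the kernel by zero to $\Lambda$ and set
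$$
\tilde\xi(x)=e^{-i\operatorname{Im}h(x)}\xi(x_n+x),\qquad
\widetilde K_n(x,y)=e^{-i\operatorname{Im}h(x)}K_n(x_n+x,x_n+y)\,e^{i\operatorname{Im}h(y)}.
$$
Then $\widetilde K_n$ is a correlation kernel of $\mathcal X-x_n$. Convergence of kernels will mean strong convergence of operators on $\ell^2(\Lambda)$. It implies convergence of all correlation functions.

### 1.2. The limits

For $0<\rho<1$, $|\nu|=1$ and $s\in\mathbb R\cup\{+\infty\}$, consider the matrix
$$
e^{\pi\rho(x\bar y-|x|^2/2-|y|^2/2)}\cdot\tfrac12\operatorname{erfc}\Bigl(\sqrt{\pi\rho/2}\,(\bar\nu x+\nu\bar y-2s)\Bigr),\qquad x,y\in\Lambda.\tag{4}
$$
It is a bounded operator on $\ell^2(\Lambda)$ with closed range (Lemma 6). Let $\mathbf K_{\rho,\nu,s}$ be the orthogonal projection onto this range. For $s=+\infty$ the second factor in (4) equals 1, and we write $\mathbf K_\rho$.

Put $\epsilon(x)=1$ for $x\in2\Lambda$ and $\epsilon(x)=-1$ for the other $x\in\Lambda$. We also regard $\epsilon$ as a diagonal matrix. A bar over a matrix means entrywise conjugation.

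**Theorem 1.** *Let $x_n\in\Lambda$ and $x_n/R\to z_0\in D$.*

*(a) If $w(z_0)>0$, then $K_n(x_n,x_n)\le e^{-(|w(z_0)|+o(1))R^2}$. If $w(z_0)<0$, the same bound holds for $1-K_n(x_n,x_n)$.*

*(b) If $z_0\in\mathcal B$, then $\widetilde K_n\to\mathbf K_{\rho(z_0)}$.*

*(c) For every compact $E\subset\mathcal B$ there are $C,c>0$ such that, for large $n$,*
$$
|K_n(x,y)|\le Ce^{-c|x-y|},\qquad x\in\Lambda\cap RE,\quad y\in X.\tag{5}
$$

**Theorem 2.** *Let $z_0$ be a regular edge point with normal $\nu$, let $Q$ be $C^3$ near $z_0$, and put $\rho=\rho(z_0)$. There are points $\zeta_n\to z_0$ with the following property. Suppose that $x_n\in\Lambda$, that $R\zeta_n-x_n$ is bounded, and that $\operatorname{Re}\bar\nu(R\zeta_n-x_n)\to s$ along a subsequence. Then along this subsequence*
$$
\widetilde K_n\to\mathbf K_{\rho,\nu,s}\quad\text{at a void edge},\qquad
\widetilde K_n\to I-\epsilon\,\overline{\mathbf K}_{1-\rho,\nu,s}\,\epsilon\quad\text{at a saturated edge}.
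$$
*One may take $\zeta_n=z_0$ under the following condition:*

*(S) $w>0$ on $\partial D$, and every zero of $w$ has a neighborhood in $\Omega$ on which $w\ge0$ or $w\le0$.*

**Theorem 3.** *Let $\tau\in C^2(\mathbb C)$ be bounded and holomorphic outside a compact subset of $\mathcal B$, and let $\chi=\operatorname{Re}\tau$. Then $\sum_{x\in\mathcal X}\chi(x/R)$, minus its mean, converges in law to a centered Gaussian variable with variance*
$$
\frac1{4\pi}\int_{\mathbb C}|\nabla\chi|^2\,dA .
$$

Theorem 3 covers every real $\chi\in C_c^2(\mathcal B)$. It also covers functions that do not vanish on the edges, although it assumes nothing about the edges.

## 2. Duality

The letters $C,c$ denote positive constants independent of $n$, and $n$ is always large. In §§2–4 we use only that $R^{-2}\varphi(R\,\cdot)\to Q$ uniformly on $\overline D$ and in $C^2$ on compact subsets of $\Omega$. This freedom will be needed in §6.

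Let $\Pi$ be a closed fundamental parallelogram of $\Lambda$ centered at 0, and put $\Pi_k=(2k+1)\Pi$. The contours $\partial\Pi_k$ stay at a fixed positive distance from $\Lambda$. Let $x_z$ denote a lattice point nearest to $z$. For a finite set $A$ put $P_A(z)=\prod_{a\in A}(z-a)$.

Multiplying the Weierstrass sigma function of $\Lambda$ by a suitable $e^{bz^2}$ gives an entire function $\sigma$ with simple zeros exactly on $\Lambda$ and
$$
\sigma(z+x)=\epsilon(x)e^{\pi\bar xz+\pi|x|^2/2}\sigma(z),\qquad \sigma'(x)=\epsilon(x)e^{\pi|x|^2/2},\qquad x\in\Lambda;\tag{6}
$$
see [Pe]. Hence $d(z)=|\sigma(z)|e^{-\pi|z|^2/2}$ is periodic and comparable to $|z-x_z|$. The *dual potential* is
$$
\varphi^*(z)=\pi|z|^2-\varphi(z).
$$

**Proposition 4.** *There are sets $A=A_n\subset X$ and continuous functions $W=W_n$ on $R\overline D$ with the following properties, where $\hat A=A+\Pi$.*

*(i) $R^{-2}W(Rz)\to w(z)$ uniformly on $\overline D$, and $\Delta(\varphi-W)=4\pi\mathbf 1_{\hat A}$.*

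*(ii) $W\le C\log R$ on $A$, and $W\ge-C\log R$ on $X\setminus A$.*

*(iii) If $\xi\in H$ and $\|\xi\|\le1$, then $\xi=fe^{-\varphi/2}$ on $X$, where $f$ is holomorphic in $RD$ and*
$$
F:=|f|e^{-\varphi/2}\le R^Ce^{-W/2}.
$$

*(iv) If $\psi\in H^\perp$ and $\|\psi\|\le1$, then $\epsilon\bar\psi=ge^{-\varphi^*/2}$ on $X$, where $g$ is holomorphic in $RD$ and*
$$
G:=|g|e^{-\varphi^*/2}\le R^Ce^{W/2}.
$$

*These functions satisfy*
$$
\frac{f(z)g(z)}{\sigma(z)}=\sum_{x\in X}\frac{\xi(x)\overline{\psi(x)}}{z-x}.\tag{7}
$$

*Proof.* For a polynomial $r$ of degree at most $|X|-2$ we have $\sum_{x\in X}r(x)/P_X'(x)=0$. Counting dimensions, we see that $H^\perp$ consists of the vectors $\psi$ with
$$
\bar\psi\sqrt u=q/P_X',\qquad \deg q<|X|-n.
$$
For real nodes this is the duality of [BS] and [Bo, Theorem 5]. For $\xi=p\sqrt u$ take $f=p$, and take $g=q\sigma/P_X$. The values of $g$ on $X$ follow from (6), and (7) is the partial fraction expansion of $pq/P_X$.

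Let $A$ be a most probable configuration, let $B=X\setminus A$, and put $\kappa=\min_{a\in A}u(a)|P_A'(a)|^2$. Moving the minimizing $a$ to a point $b\in B$ cannot increase the probability. Therefore
$$
u(a)|P_A'(a)|^2\ge\kappa\quad(a\in A),\qquad u(b)|P_A(b)|^2\le CR^2\kappa\quad(b\in B).\tag{8}
$$

Let $U$ be the logarithmic potential of $\mathbf 1_{\hat A}$. Since $\Pi$ is symmetric, for $a\ne x_z$ the mean of $\log|z-\cdot|$ over $a+\Pi$ equals $\log|z-a|+O((1+|z-a|)^{-2})$. Summing over $a$ gives
$$
\sum_{a\in A\setminus\{x_z\}}\log|z-a|=U(z)+O(\log R),\qquad z\in R\overline D.\tag{9}
$$
Set $W=\varphi-2U+\log\kappa$. The formula for the Laplacian is clear, and (8), (9) give (ii).

Lagrange interpolation of $p$ on $A$ and of $q$ on $B$ gives
$$
f(z)=\sum_{a\in A}\frac{\xi(a)}{\sqrt{u(a)}\,P_A'(a)}\,\frac{P_A(z)}{z-a},\qquad
g(z)=\sum_{b\in B}\overline{\psi(b)}\sqrt{u(b)}\,P_A(b)\,\frac{\sigma(z)}{(z-b)P_A(z)}.
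$$
By (9), the last fractions in these two sums are at most $R^Ce^{U(z)}$ and $R^Ce^{\pi|z|^2/2-U(z)}$ in modulus, respectively. In the second one, the zero of $\sigma$ cancels the possible factor $z-x_z$ of the denominator. Together with (8) this proves (iii) and (iv).

It remains to prove the convergence in (i). Let $m_n$ be the indicator of $\hat A/R$, which has mass $t$. Then $R^{-2}W(Rz)=Q(z)-2U^{m_n}(z)-c_n$, and the constants $c_n$ are bounded by (ii). Every subsequence has a further subsequence along which $c_n\to c_0$ and $m_n\to m$ weak-$*$ in $L^\infty$. Then $U^{m_n}\to U^m$ uniformly on $\overline D$. The two supports in (1) consist of limits of points of $A/R$ and of $B/R$, respectively. So (ii) implies (1).

If $(m_1,w_1)$ and $(m_2,w_2)$ both satisfy (1), then $(w_1-w_2)(m_1-m_2)\le0$ almost everywhere. The integral of this function is twice the logarithmic energy of $m_1-m_2$, which is positive unless $m_1=m_2$. Finally, the two supports in (1) meet because $\overline D$ is connected. At a common point $w=0$, and this determines $c_0$. ∎

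We shall use the proposition in two ways. First, let $\psi,g$ be as in (iv), and let $f$ be *any* function holomorphic near $x+\Pi_k\subset RD$, where $x\in\Lambda$. The residue theorem for $fg/\sigma$ gives
$$
\Bigl|\sum_{y\in\Lambda\cap(x+\Pi_k)}f(y)e^{-\varphi(y)/2}\,\overline{\psi(y)}\Bigr|\le C\oint_{x+\partial\Pi_k}|f|e^{-\varphi/2}\,G\,|dz|.\tag{10}
$$

Second, away from the boundary of $RD$, properties (i)–(iv) are invariant under the substitution
$$
(\varphi,\ \rho,\ w,\ W,\ A,\ K)\longmapsto\bigl(\varphi^*,\ 1-\rho,\ -w,\ -W,\ X\setminus A,\ \epsilon(I-\overline K)\epsilon\bigr),\tag{11}
$$
which interchanges (iii) and (iv). It replaces $h(z)$ by $\pi|x_n|^2/2+\pi\bar x_nz-h(z)$. By (6),
$$
\epsilon(x_n+x)=\epsilon(x_n)\epsilon(x)e^{i\pi\operatorname{Im}\bar x_nx}.
$$
Hence (11) replaces $\widetilde K_n$ by $\epsilon(I-\overline{\widetilde K_n})\epsilon$ on $X-x_n$.

## 3. Interpolation

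The next lemma is a local form of the interpolation formula used in [Ly], [SW].

**Lemma 5.** *Let $E\subset\Omega$ be compact and let $r>0$ be small enough. There are $\delta,c,C>0$ such that, for $z\in RE$ and $f$ holomorphic in the disc $B(z,rR)$, the function $F=|f|e^{-\varphi/2}$ satisfies*
$$
F(z)\le C\sum_{x\in\Lambda\cap B(z,rR)}F(x)e^{-\delta|x-z|^2}+Ce^{-cR^2}\sup_{B(z,rR)}F .
$$

*Proof.* We may assume that $z\notin\Lambda$. Since $\max_E\rho<1$, there is $\delta>0$ such that
$$
\varphi(\zeta)-2\operatorname{Re}h_z(\zeta-z)\le(\pi-2\delta)|\zeta-z|^2\qquad\text{for }|\zeta-z|\le rR.
$$
Consider
$$
M(\zeta)=f(\zeta)\,e^{-h_z(\zeta-z)+\pi\bar z\zeta-\pi|z|^2/2}/\sigma(\zeta).
$$
We have $|M(\zeta)|\le F(\zeta)e^{-\delta|\zeta-z|^2}/d(\zeta)$, with equality at $\zeta=z$. The residue at $x\in\Lambda$ is at most $F(x)e^{-\delta|x-z|^2}$ in modulus. Apply Cauchy's formula for $M(z)$ on a contour $x_z+\partial\Pi_k$ inside the disc, with $k$ of order $R$. Then multiply by $d(z)$, which is at most $C|z-x|$ for every $x\in\Lambda$. ∎

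For the rest of this section $\rho\in(0,1)$ is a constant, $\alpha=\pi\rho$, and $F=|f|e^{-\alpha|z|^2/2}$. If $f$ is entire and $F$ is bounded, the same proof with $k\to\infty$ gives
$$
F(z)\le C\sum_{x\in\Lambda}F(x)e^{-\delta|x-z|^2}.\tag{12}
$$

Let $\mathcal F_\rho$ be the Fock space of entire functions with norm $\|f\|^2=\rho\int F^2dA$. Put $Tf(x)=f(x)e^{-\alpha|x|^2/2}$ for $x\in\Lambda$. The Bargmann transform [Ba]
$$
f(z)=e^{\alpha z^2/2}\int_{\mathbb R} a(k)e^{-\alpha(z-k)^2}dk
$$
is a constant multiple of a unitary map of $L^2(\mathbb R)$ onto $\mathcal F_\rho$, and
$$
F(z)=\Bigl|\int a(k)\,e^{-\alpha(\operatorname{Re}z-k)^2}e^{2i\alpha k\operatorname{Im}z}\,dk\Bigr|.\tag{13}
$$
Let $\mathcal F_{\rho,s}$ be the image of $L^2(-\infty,s)$. From now on we take $\nu=1$, which can be achieved by rotating $\Lambda$, $D$ and $Q$.

**Lemma 6.** *(a) The operator $T:\mathcal F_\rho\to\ell^2(\Lambda)$ is bounded above and below, and the range of (4) is $T\mathcal F_{\rho,s}$.*

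*(b) If $f$ is entire, $Tf\in\ell^2(\Lambda)$, and $F(z)\le Ce^{-\alpha(\operatorname{Re}z-s)_+^2}$, then $f\in\mathcal F_{\rho,s}$. The value $s=+\infty$ is allowed.*

*(c) For $s\in\mathbb R$, the functions in $\mathcal F_{\rho,s}$ that satisfy*
$$
F(z)\le Ce^{-c|z|^{1/2}}e^{-\alpha(\operatorname{Re}z-s)_+^2}
$$
*for some $C,c>0$ are dense in $\mathcal F_{\rho,s}$.*

*Proof.* (a) We use the following standard fact: if $\Delta\Phi$ is bounded and $f$ is holomorphic, then
$$
|f(z)|^2e^{-\Phi(z)}\le C\int_{B(z,1)}|f|^2e^{-\Phi}dA.\tag{14}
$$
It holds because, on the disc, $\Phi$ is a harmonic function plus a bounded one. By (14), $T$ is bounded, and $F$ is bounded for $f\in\mathcal F_\rho$. Then (12) gives $\|f\|\le C\|Tf\|$.

A Gaussian integration shows that the reproducing kernel of $\mathcal F_{\rho,s}$ is $\frac12e^{\alpha z\bar\zeta}\operatorname{erfc}(\sqrt{\alpha/2}\,(z+\bar\zeta-2s))$. So (4) is the matrix of $TPT^*$, where $P$ is the projection onto $\mathcal F_{\rho,s}$. Since $T^*$ is onto, the range is $T\mathcal F_{\rho,s}$.

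(b) By (12), $f\in\mathcal F_\rho$. Suppose that $s$ is finite. Let $\theta$ be smooth with compact support in $(s+\eta,\infty)$, where $\eta>0$. Apply Parseval's identity to (13) on the line $\operatorname{Re}z=b$, with $b$ large. The $L^1$ norm of a Fourier transform is controlled by the Sobolev $H^1$ norm, so
$$
\Bigl|\int a\theta\Bigr|\le Ce^{-\alpha(b-s)^2}\bigl\|\theta(k)e^{\alpha(b-k)^2}\bigr\|_{H^1}\le Cb\,e^{\alpha(b-s-\eta)^2-\alpha(b-s)^2}.
$$
The right side tends to 0 as $b\to\infty$. Thus $a=0$ on $(s,\infty)$.

(c) Take $a(k)=e^{\alpha k^2}\theta(k)$, where $\theta$ has compact support in $(-\infty,s)$ and $|\theta^{(j)}|\le C^{j+1}j!^2$ for all $j$. Such $a$ are dense in $L^2(-\infty,s)$. We have
$$
F(z)=e^{-\alpha(\operatorname{Re}z)^2}\Bigl|\int\theta(k)e^{2\alpha kz}dk\Bigr|.
$$
Integrating by parts $\lfloor c|z|^{1/2}\rfloor$ times, with $c$ small, gives the bound. ∎

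Call a vector in $\ell^2(\Lambda)$ a *primal limit* if it is a pointwise limit, along a subsequence, of vectors $\tilde\xi_n$ with $\xi_n\in H$ and $\|\xi_n\|\le1$. Define *dual limits* in the same way with $H^\perp$.

**Lemma 7.** *Let $\mathcal H\subset\ell^2(\Lambda)$ be a closed subspace. If all primal limits lie in $\mathcal H$ and all dual limits lie in $\mathcal H^\perp$, then $\widetilde K_n$ converges to the orthogonal projection onto $\mathcal H$.*

*Proof.* If $\xi$ is a weak limit point of $\widetilde K_n\delta_y$, then $\xi\in\mathcal H$ and $\delta_y-\xi\in\mathcal H^\perp$. So $\xi$ is the projection of $\delta_y$ onto $\mathcal H$. Weak convergence of orthogonal projections to an orthogonal projection is strong. ∎

## 4. The bulk

*Proof of Theorem 1.* (a) The number $K(x,x)$ is the maximum of $|\xi(x)|^2$ over the unit ball of $H$, and $1-K(x,x)$ is the same maximum for $H^\perp$. Apply Proposition 4.

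(b) Let $E\subset\mathcal B$ be compact. On the $rR$-neighborhood of $RE$, with $r$ small, we have $W=o(R^2)$. So the functions $F,G$ of Proposition 4 are at most $e^{o(R^2)}$ there. Lemma 5, applied to $\varphi$ and to $\varphi^*$, gives for $z\in RE$
$$
\begin{aligned}
F(z)&\le C\sum_{|x-z|<rR}|\xi(x)|e^{-\delta|x-z|^2}+e^{-cR^2},\\
G(z)&\le C\sum_{|x-z|<rR}|\psi(x)|e^{-\delta|x-z|^2}+e^{-cR^2}.
\end{aligned}\tag{15}
$$
In particular $F,G\le C$ on $RE$. Take for $E$ a neighborhood of $z_0$, and put $\rho=\rho(z_0)$ and $\alpha=\pi\rho$.

For $\xi_n$ in the unit ball of $H$, put $f_n(z)=f(x_n+z)e^{-h(z)}$. Then $\tilde\xi_n=f_ne^{-\varphi_n/2}$ on the lattice, and $|f_n|e^{-\varphi_n/2}\le C$ on discs that exhaust $\mathbb C$. By (3), Montel's theorem and Lemma 6(b), every primal limit lies in $T\mathcal F_\rho$.

Let $\psi$ be a dual limit and let $p$ be a polynomial. Apply (10) on $x_n+\Pi_k$ to the function $f(x_n+z)=p(z)e^{h(z)}$, and let $n\to\infty$. This gives
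$$
\Bigl|\sum_{x\in\Lambda\cap\Pi_k}Tp(x)\overline{\psi(x)}\Bigr|\le C\oint_{\partial\Pi_k}|p|e^{-\alpha|z|^2/2}|dz|.
$$
Letting $k\to\infty$, we get $\psi\perp Tp$. Polynomials are dense in $\mathcal F_\rho$, so Lemma 7 proves (b).

(c) Fix $x\in\Lambda\cap RE$, and take $\xi=K\delta_x$ and $\psi=\delta_x-\xi$. Put
$$
S_k=\sum_{y\notin x+\Pi_k}|\xi(y)|^2,\qquad s_j=S_{j-1}-S_j.
$$
Since $\xi\perp\psi$, and $\psi=-\xi$ away from $x$, we have $S_k=\sum_{y\in x+\Pi_k}\xi(y)\overline{\psi(y)}$.

Apply (10), then (15) on a compact neighborhood of $E$, and then the Cauchy–Schwarz inequality. For $0\le k\le k_0=\lfloor cR\rfloor$ we obtain
$$
S_k\le C\oint_{x+\partial\Pi_k}(F^2+G^2)\,|dz|\le C\sum_{j\ge1}s_je^{-|j-k|}+Ce^{-k}.
$$
Let $0<\theta\le\frac12$ and $\Sigma=\sum_{k\le k_0}e^{\theta k}S_k$. Summation by parts gives
$$
\Sigma\le C\sum_{j\ge1}s_je^{\theta\min(j,k_0)}+C\le C(e^\theta-1)\Sigma+C,
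$$
with $C$ independent of $\theta$. For small $\theta$ it follows that $\Sigma\le C$, so $S_k\le Ce^{-\theta k}$ for $k\le k_0$. Since $S_k$ decreases and $\operatorname{diam}X\le CR$, this proves (5). ∎

## 5. The edges

At an edge we need to know $W$ up to $O(\log R)$. We shall use Harnack's inequality in the following form: if $v\ge0$ and $|\Delta v|\le M$ in $B(z,2L)$, then
$$
\sup_{B(z,L)}v\le3v(z)+CML^2.\tag{16}
$$

**Lemma 8.** *Let $\overline B(z_0,3r)\subset\Omega$ and $\delta>0$. Suppose that $1-\rho\ge\delta$ and $w>-\delta r^2/2$ on this disc. Then*
$$
W\ge-C\log R\ \text{ on }R\,B(z_0,2r),\qquad W\le C\log R\ \text{ on }\hat A\cap R\,\overline B(z_0,r).
$$

*Proof.* Let $\zeta\in R\,B(z_0,2r)$ and $W(\zeta)<0$. Consider $\Psi(z)=W(z)+\delta|z-\zeta|^2$ on $\overline B(\zeta,rR)$. By Proposition 4(i), $\Psi>0$ where $|z-\zeta|\ge\frac34rR$. So $\Psi$ attains its minimum at a point $z_*$ with $|z_*-\zeta|<\frac34rR$.

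In the interior of $\hat A$ we have $\Delta\Psi=4\pi(\rho-1)+4\delta<0$. Hence $z_*$ lies in a cell $b+\Pi$ with $b\in X\setminus A$. By Proposition 4(ii) and by (16) for $\Psi-\Psi(z_*)$,
$$
-C\log R\le W(b)\le\Psi(b)\le\Psi(z_*)+C\le W(\zeta)+C.
$$
This is the first claim. The second follows from Proposition 4(ii) and from (16) for $W+C\log R$, applied around the points of $A$. ∎

The next lemma is Caffarelli's directional monotonicity argument [Ca], [PSU]. We give the proof because we need it for a sequence of solutions.

**Lemma 9.** *Let $\lambda>0$ be a $C^1$ function on a disc centered at 0. Let $v_n\ge0$ satisfy $\Delta v_n=\lambda\mathbf 1_{\{v_n>0\}}$ and converge uniformly to $v$. Suppose that $v=v_*+o(|z|^2)$, where $v_*(z)=\frac12\lambda(0)(\operatorname{Re}z)_+^2$.*

*Then there are $\zeta_n\in\partial\{v_n>0\}$ with $\zeta_n\to0$. For any such points and any $R=R_n\to\infty$:*

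*(a) there is $r_1>0$ such that, for large $n$, $v_n(\zeta_n-z)=0$ whenever $|z|\le r_1$ and $|\arg z|\le\pi/4$;*

*(b) $R^2v_n(\zeta_n+z/R)\to v_*(z)$ locally uniformly.*

*Proof.* Put $V(z)=r^{-2}v_n(rz)$. If $r$ is small and then $n$ is large, $V$ is as close to $v_*$ on $B(0,2)$ as we wish. The Laplacians are bounded, so $V$ is also close to $v_*$ in $C^1(\overline B(0,1))$.

In particular $V(\frac12)>0$. Also $V$ vanishes somewhere in $B(-\frac12,\frac14)$. Otherwise $\Delta V\ge\lambda(0)/2$ on that disc, and the supremum of $V$ there would be at least $\lambda(0)/128$. This gives the points $\zeta_n$.

Fix $\delta\in(0,1)$. For a unit vector $e$ with $\operatorname{Re}e\ge\delta$, put $Y=\delta^{-1}\partial_eV-V$. The same expression for $v_*$ is nonnegative on $B(0,1)$. So for small $r$ and large $n$ we have $Y\ge-\lambda(0)/64$ on $\overline B(0,1)$, for all such $e$. Note that $Y=0$ wherever $V=0$.

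For $|y|<\frac12$, the function $Y+\lambda(0)|z-y|^2/16$ has Laplacian
$$
\delta^{-1}r(\partial_e\lambda)(rz)-\lambda(rz)+\lambda(0)/4\le0
$$
in $B(0,1)\cap\{V>0\}$, and it is nonnegative on the boundary of this set. Hence $Y(y)\ge0$. Thus $\partial_ev_n\ge0$ in $B(0,r/2)$ for all these $e$ and all large $n$. Taking $\delta=2^{-1/2}$ gives (a).

By (16), the functions in (b) are at most $C|z|^2$, so they are precompact in $C^1_{\rm loc}$. A limit $v_\infty$ is nondecreasing in every direction $e$ with $\operatorname{Re}e>0$, and therefore depends only on $\operatorname{Re}z$. It vanishes at 0 and satisfies $\Delta v_\infty=\lambda(0)$ where it is positive. Thus $v_\infty(z)=v_*(z-a)$ with $0\le a\le\infty$.

Apply the maximum principle in $\{v_n>0\}$ to $v_n-(\inf\lambda)|z-\zeta|^2/4$, with $\zeta\to\zeta_n$ inside this set. It gives $\sup_{B(\zeta_n,r)}v_n\ge cr^2$ for all small $r$. This forces $a=0$. ∎

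*Proof of Theorem 2.* We first treat a void edge. Put $\alpha=\pi\rho(z_0)$.

*Step 1: an obstacle problem.* By (2), Lemma 8 applies with a small $r$. Let $\ell=C\log R$ be the bound it gives. In the disc $R\,B(z_0,r)$, let $w_n$ be the solution of the classical obstacle problem
$$
w_n\ge0,\qquad \Delta w_n=\Delta\varphi\cdot\mathbf 1_{\{w_n>0\}},\qquad w_n=W_+\ \text{ on the boundary}.
$$
It exists, is continuous in the closed disc, and is $C^1$ inside; see [PSU, Chapter 1].

On the set $\{w_n>W+\ell\}$ we have $w_n>0$, so $w_n-W$ is subharmonic there. The set $\{W>w_n+\ell\}$ does not meet $\hat A$, so $W-w_n$ is subharmonic there. By the maximum principle both sets are empty:
$$
|W-w_n|\le C\log R.\tag{17}
$$
Consequently $R^{-2}w_n(R\,\cdot)\to w$. Lemma 9, with the origin at $z_0$, provides the points $\zeta_n$.

In Steps 2 and 3 we move the origin to $x_n$ and pass to the given subsequence. We work in $B_n=B(0,r_2R)$, where $r_2$ is small and fixed. By Lemma 9,
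$$
w_n(z)\to2\alpha(\operatorname{Re}z-s)_+^2
$$
locally uniformly. Moreover, there is a constant $a$ such that $w_n=0$ at all points of $B_n$ within distance 1 of the ray $(-\infty,-a]$. Put
$$
\omega_0(z)=\operatorname{Re}(z+a)^{1/4}.
$$
This function is uniformly continuous on $\mathbb C$, is harmonic off the ray, and is at least $2^{-1/2}|z+a|^{1/4}$.

*Step 2: primal limits.* Let $\xi_n$ lie in the unit ball of $H$. By Proposition 4 and (17), $F\le R^Ce^{-w_n/2}\le R^C$. So Lemma 5 gives $F\le C_0$ on $B_n$. Consider
$$
Y=\bigl(\log F+w_n/2-\log C_0\bigr)_+ .
$$
Where $Y>0$ we have $w_n>0$, and there $\varphi_n-w_n$ is harmonic. Hence $Y$ is subharmonic in $B_n$. It vanishes on the ray and is at most $C\log R$. The maximum principle in the slit disc gives
$$
Y\le CR^{-1/4}(\log R)\,\omega_0,
$$
and the right side tends to 0 locally uniformly.

As in §4, every primal limit is therefore $Tf$ for an entire $f$ with
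$$
|f(z)|e^{-\alpha|z|^2/2}\le C_0e^{-\alpha(\operatorname{Re}z-s)_+^2}.
$$
By Lemma 6(b), it lies in $T\mathcal F_{\rho,s}$.

*Step 3: dual limits.* Let $\psi=\lim\tilde\psi_n$ be a dual limit, and let $f$ be as in Lemma 6(c). We show that $\psi\perp Tf$.

Convolve $\omega_0$ with a smooth radial probability density supported in the unit disc, and multiply by a small positive constant. The result $\omega$ satisfies
$$
c|z|^{1/4}-C\le\omega\le C|z|^{1/4}+C.
$$
Its Laplacian is supported within distance 1 of the ray, and $|\Delta\omega|\le\inf_{B_n}\Delta\varphi_n$. Therefore
$$
\Phi_n=\varphi_n-w_n-\omega
$$
is subharmonic in $B_n$, with bounded Laplacian. It converges locally uniformly to a function $\Phi$, and $\int|f|^2e^{-\Phi}dA<\infty$.

We use Hörmander's theorem [Hö, Theorem 4.4.2]. It says that, for a subharmonic $\Phi_n$, the equation $\bar\partial v=\gamma$ has a solution in $B_n$ with
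$$
\int|v|^2e^{-\Phi_n}(1+|z|^2)^{-2}dA\le\int|\gamma|^2e^{-\Phi_n}dA.\tag{18}
$$
Let $\beta_L$ be a smooth cutoff, equal to 1 for $|z|\le L$ and to 0 for $|z|\ge L+1$, with $|\nabla\beta_L|\le2$. Take $\gamma=f\bar\partial\beta_L$. As $n\to\infty$, the right side of (18) tends to a number $\eta_L$, and $\eta_L\to0$ as $L\to\infty$.

The function $f_n=\beta_Lf-v$ is holomorphic in $B_n$. By (18) and (14), for $n\ge n(L)$ and $|z|\le r_2R-1$,
$$
|f_n|e^{-\varphi_n/2}\le Ce^{-c|z|^{1/4}}e^{-w_n/2},\tag{19}
$$
with $C,c$ independent of $L$.

The function $G$ associated with $\psi_n$ satisfies $G\le R^Ce^{w_n/2}$, by Proposition 4(iv) and (17). Apply (10) to $f_ne^h$, with $k$ of order $R$. The factors $e^{\pm w_n/2}$ cancel, and we get
$$
\Bigl|\sum_{x\in\Lambda\cap\Pi_k}f_n(x)e^{-\varphi_n(x)/2}\,\overline{\tilde\psi_n(x)}\Bigr|\le R^Ce^{-cR^{1/4}}.
$$
Along a subsequence, $f_n$ converges to an entire function $f^L$. By (19) and dominated convergence, $\psi\perp Tf^L$. By (18) and Fatou's lemma, $f^L\to f$ in $L^2_{\rm loc}$ as $L\to\infty$, and hence pointwise. The majorant from (19) still applies, so $\psi\perp Tf$.

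Lemmas 6 and 7 now give $\widetilde K_n\to\mathbf K_{\rho,1,s}$. Steps 1–3 used only properties (i)–(iv) near $Rz_0$. The substitution (11) therefore gives the result at a saturated edge.

*Step 4: the centering.* Assume (S). By Proposition 4(i) and (ii), $\hat A/R$ stays in a compact subset of $D$. Cover the zero set of $w$ by finitely many discs $B(z',r)$ for which Lemma 8, or its image under (11), applies. Outside these discs $|w|\ge c$, so there $z\in\hat A$ if $w(z/R)<0$, and $z\notin\hat A$ if $w(z/R)>0$. With $\ell=C\log R$ we conclude that
$$
W\le\ell\ \text{ on }\hat A,\qquad W\ge-\ell\ \text{ on }RD\setminus\hat A .
$$

The function $Z=W-R^2w(\cdot/R)$ is a constant plus twice the logarithmic potential of $m(\cdot/R)-\mathbf 1_{\hat A}$. This density has mass zero, so $Z$ extends to a bounded function on $\mathbb C$.

At the points of $\hat A$ where $Z>\ell$ we have $w<0$, and so $m=1$. Thus $\Delta Z\ge0$ on $\{Z>\ell\}$. Similarly, $\Delta Z\le0$ on $\{Z<-\ell\}$. The functions $(Z-\ell)_+$ and $(-Z-\ell)_+$ are then bounded and subharmonic on $\mathbb C$, hence constant.

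If one of them were positive, $Z$ would be a constant with $|Z|>\ell$, and $m(\cdot/R)=\mathbf 1_{\hat A}$. But then on $\partial\hat A$ we would have $w(\cdot/R)=0$ and $|W|\le\ell$, a contradiction. So $|Z|\le\ell$.

At a void edge, (17) thus holds with $w_n=R^2w(\cdot/R)$. Near $z_0$ we have $w\ge0$ and $\Delta w=4\pi\rho\mathbf 1_{\{w>0\}}$, because $w$ lies in the Sobolev space $W^{2,2}_{\rm loc}$ and so $\Delta w=0$ almost everywhere on $\{w=0\}$. Lemma 9 applies to the constant sequence $w$ with $\zeta_n=z_0$, and Steps 2 and 3 are unchanged. At a saturated edge use (11). ∎

## 6. Fluctuations

The variance in Theorem 3 does not depend on the lattice because of the following identities. The last one is the Stillinger–Lovett rule of plasma physics; compare [CJB].

**Lemma 10.** *Let $\rho=\rho(z_0)$ with $z_0\in\mathcal B$. Then $|\mathbf K_\rho(x,y)|$ depends only on $x-y$, and*
$$
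\mathbf K_\rho(0,0)=\rho,\qquad\sum_{x}x^2|\mathbf K_\rho(x,0)|^2=0,\qquad\sum_x|x|^2|\mathbf K_\rho(x,0)|^2=\frac1\pi.
$$

*Proof.* Let $\alpha=\pi\rho$ and $e_z(\zeta)=e^{\alpha\bar z\zeta-\alpha|z|^2/2}$. Put $S=T^*T=\sum_{x\in\Lambda}\langle\cdot,e_x\rangle e_x$. The vectors $b_x=S^{-1/2}e_x$ form a Parseval frame in $\mathcal F_\rho$, and $\mathbf K_\rho(x,y)=\langle b_y,b_x\rangle$.

For $x\in\Lambda$, the unitary map $f\mapsto e_x\cdot f(\cdot-x)$ sends $e_z$ to a unimodular multiple of $e_{z+x}$, so it commutes with $S$. This gives the translation invariance, and also
$$
\mathbf K_\rho(0,0)=\rho\int_{\mathbb C}|\langle b_0,e_z\rangle|^2dA=\rho\int_\Pi\sum_x|\langle b_x,e_z\rangle|^2dA=\rho.
$$
This part is valid for every $\rho\in(0,1)$.

Let $f\in\mathcal F_\rho$ satisfy $Tf=\mathbf K_\rho\delta_0$. By (5), (12) and Cauchy's estimates, $(|f|+|f'|)e^{-\alpha|z|^2/2}$ decays exponentially. So $z^2f$ and $zf'$ belong to $\mathcal F_\rho$. They vanish at 0, and hence their images under $T$ are orthogonal to $Tf$. For $z^2f$ this is the second identity.

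For $r$ near 1 put $N(r)=\sum_x|f(rx)|^2e^{-\alpha r^2|x|^2}$. Since $f(r\,\cdot)\in\mathcal F_{\rho r^2}$,
$$
\rho^2=|f(0)|^2\le\mathbf K_{\rho r^2}(0,0)N(r)=\rho r^2N(r),
$$
with equality at $r=1$. Thus $N'(1)=-2\rho$. On the other hand, $T(zf')\perp Tf$ gives $N'(1)=-2\alpha\sum_x|x|^2|Tf(x)|^2$. ∎

*Proof of Theorem 3.* Write $L(\chi)=\sum_{x\in\mathcal X}\chi(x/R)$. The second derivative of $\log\mathbb E\,e^{\theta L(\chi)}$ in $\theta$ is the variance of $L(\chi)$ in the ensemble with potential $\varphi-\theta\chi(\cdot/R)$. It is enough to show that this variance has the stated limit for every bounded sequence $\theta=\theta_n$. The results of §§2–4 apply to these ensembles.

Let $\eta_x$ be the indicator of the event $x\in\mathcal X$, and put
$$
M_y(z)=\sum_{x\in X}\frac{\operatorname{Cov}(\eta_x,\eta_y)}{z-x}.
$$
The number of particles is fixed, so $\sum_yM_y=0$. With $\xi=K\delta_y$ and $\psi=\delta_y-\xi$ we have $\operatorname{Cov}(\eta_x,\eta_y)=\xi(x)\overline{\psi(x)}$. By (7), $|M_y|=FG/d$. For compact $E\subset\mathcal B$, (15) and (5) then give
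$$
|M_y(z)|\le Ce^{-c|z-y|}/d(z),\qquad z\in RE,\quad y\in X.\tag{20}
$$

By the Cauchy–Pompeiu formula, $\tau(\zeta)=\tau(\infty)-\frac1\pi\int\bar\partial\tau(z)(z-\zeta)^{-1}dA(z)$. Therefore
$$
\operatorname{Cov}(L(\tau),L(\chi))=-\frac1{\pi R^2}\int\bar\partial\tau(z/R)\sum_{y\in X}R\bigl(\chi(y/R)-\chi(z/R)\bigr)M_y(z)\,dA(z).
$$
Split the integral into the cells $x+\Pi$. By (20), the integrals over the cells are uniformly bounded.

Suppose that $x_n/R\to z_0\in\mathcal B$. By Theorem 1 and Lemma 10, $M_{x_n+y}(x_n+z)\to M(z-y)$, where
$$
M(z)=\sum_{x\in\Lambda}\frac{\gamma(x)}{z-x},\qquad\gamma(x)=\rho\,\delta_{x0}-|\mathbf K_\rho(x,0)|^2,\qquad\rho=\rho(z_0).
$$
The function $M$ inherits the bound (20), and $\bar\partial M=\pi\sum_x\gamma(x)\delta_x$. Integration by parts and Lemma 10 give
$$
\int zM\,dA=-\pi\sum_x|x|^2\gamma(x)=1,\qquad\int\bar zM\,dA=-\frac\pi2\sum_x\bar x^2\gamma(x)=0.
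$$
So the integral over $x_n+\Pi$ tends to
$$
-\bar\partial\tau(z_0)\int_{\mathbb C}\bigl(z\,\partial\chi(z_0)+\bar z\,\bar\partial\chi(z_0)\bigr)M(z)\,dA=-\bar\partial\tau(z_0)\,\partial\chi(z_0).
$$
By dominated convergence,
$$
\operatorname{Var}L(\chi)=\operatorname{Re}\operatorname{Cov}(L(\tau),L(\chi))\longrightarrow\frac1\pi\operatorname{Re}\int\bar\partial\tau\,\partial\chi\,dA.
$$
Since $\nabla\tau=O(|z|^{-2})$ at infinity, integration by parts gives $\int\bar\partial\bar\tau\,\partial\chi=\int\partial\bar\tau\,\bar\partial\chi$. Hence the limit equals $\frac1\pi\int|\partial\chi|^2=\frac1{4\pi}\int|\nabla\chi|^2$. ∎

## 7. Examples

### 7.1. The Gaussian weight

Let $Q=\pi\rho|z|^2$ with $0<\rho<1$, so that $u(x)=e^{-\pi\rho|x|^2}$. Let $t=\pi\rho b^2$, and let $D$ be a disc centered at 0 of radius greater than $b$. The bulk is $\{|z|<b\}$, all its boundary points are regular void edges, and (S) holds.

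Take $x_n=0$. The proof of Theorem 1(b) applies both to $K_n$ and to its image under (11). We obtain
$$
\mathbf K_\rho=I-\epsilon\,\overline{\mathbf K}_{1-\rho}\,\epsilon .
$$
This is a planar counterpart of the symmetry $p\leftrightarrow1-p$ of the Krawtchouk polynomials in [Bo, §3]. The orthogonality of the two ranges involved goes back to [Pe].

### 7.2. A weight with three phases

Let $Q=2\pi|z|$ and $t=\pi b$ with $b>1$, and let $D$ be as above. Then $\rho(z)=1/(2|z|)$, and one checks (1) with
$$
w(z)=\begin{cases}-\pi(1-|z|)^2,&|z|\le1,\\ 0,&1\le|z|\le b,\\ 2\pi\bigl(|z|-b-b\log(|z|/b)\bigr),&|z|\ge b.\end{cases}
$$
The unit disc is saturated, and the bulk is the annulus $1<|z|<b$. The inner circle consists of regular saturated edges with $\rho=\frac12$. The outer circle consists of regular void edges with $\rho=1/(2b)$. Condition (S) holds, so Theorem 2 applies on both circles with $\zeta_n=z_0$.

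### 7.3. Rough weights

Multiply $u$ by $b_n^2$, where $c\le b_n\le C$ and $b_n(x_n+x)\to b(x)$ for each $x\in\Lambda$. Periodic factors are an example; compare the deformations studied in [CS]. The new kernel is
$$
b_nK\,(Kb_n^2K+I-K)^{-1}Kb_n .
$$
The inverses are uniformly bounded, so strong convergence passes through this formula. Thus, whenever Theorem 1 or 2 gives the projection onto a space $\mathcal H$ as the limit, the limit for the new weight is the projection onto $b\mathcal H$.
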